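# An Elementary Proof of Bootstrap Coverage under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the coverage theorem of Hou and Xia (2026) for multiplier-bootstrap confidence balls centered at truncated importance-weighted kernel ridge regression. The theorem rests on a density bound for the norm of a Gaussian element. We obtain that bound by inverting a characteristic function and its derivative, and then estimating one trace and one eigenvalue. The argument cites no anti-concentration result and removes one of the two operator compatibility conditions. We also prove an explicit coverage bound with no approximation hypotheses, without using a Bahadur representation or a multivariate coupling theorem. It recovers the rates in the main text of Hou and Xia for bounded, sub-exponential and heavy-tailed density ratios.

## 1 Introduction

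Under *covariate shift*, a regression function $f_*$ is learned from a source population $\mathbb P$ and judged on a target population $\mathbb Q$. A confidence ball for $f_*$ in $\mathsf L^2(\mathbb Q)$ then yields a goodness-of-fit test for the target. Hou and Xia (2026), henceforth HX, center such a ball at the importance-weighted kernel ridge regression (IWKRR) estimator, with weights truncated at a level $\tau$, and calibrate its radius by a multiplier bootstrap. Their main result, Theorem 4.1, bounds the coverage error by a multiple of $\eta+\sqrt\tau\,\Delta$. Here $\Delta$ is the sum of the bias and of the Gaussian and bootstrap approximation errors, and $\eta$ is the probability that an approximation fails.

The difficulty in this theorem is anti-concentration. The norm of the approximating Gaussian element must have a density of order at most $\sqrt\tau$, although its effective dimension diverges. HX start from a theorem of Götze et al. (2019) on the squared norm. They pass to the norm by treating small and large radii separately, using log-concavity of Gaussian measures and the Paley–Zygmund inequality. Eight auxiliary lemmas then control the covariance spectrum.

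We make two contributions. First, we prove the theorem from first principles, under weaker assumptions. If $Z$ has covariance $\mathcal C$, the characteristic function $\varphi$ of $\|Z\|^2$ satisfies $|\varphi'|\le \operatorname{tr}(\mathcal C)|\varphi|$. This inequality bounds the density of $\|Z\|$ at all radii at once. The whole proof occupies Appendices A.1 and A.2.

Second, we simplify the passage from the theorem to explicit rates. For this HX use a Bahadur representation, spectral truncation, the coupling of Zaitsev (1987) and the conditional Strassen theorem of Monrad and Philipp (1991). We instead add a small Gaussian correction to each of two linear statistics, one for the estimator and one for the bootstrap, so that both acquire exactly the same Gaussian law. This second part is not needed for the first.

### 1.1 Related work

*Covariate shift.* Importance weighting goes back to Shimodaira (2000), and truncated IWKRR was analyzed by Ma et al. (2023). The procedure and theorem considered here are due to HX, who build on Singh and Vijaykumar (2023). We keep their plan of bounding the covariance from both sides, and their estimate of the bias. We know of no other proof of their theorem. Whitening by the regularized covariance operator is standard (Caponnetto and De Vito, 2007). Our spectral assumption is a form of the kernel regularity in Yang et al. (2017) and Ma et al. (2023), and our bound on the effect of truncation follows an idea in the latter paper.

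*Anti-concentration.* Fourier inversion is the classical route to the density of a squared Gaussian norm; sharp bounds are in Götze et al. (2019) and Bobkov et al. (2020). The inequality for $\varphi'$ is a Fourier form of the size-bias identity for nonnegative infinitely divisible laws (see Arratia et al., 2019). Giessing (2023) and Chernozhukov and Koike (2026) treat more general Gaussian functionals by other methods. None of these results is invoked below.

*Gaussian approximation.* Belloni and Oliveira (2018) stop a martingale and append a Gaussian increment to make its quadratic variation deterministic, and then apply Lindeberg's method. Eldan et al. (2020) derive central limit theorems from Brownian embeddings. Lemma A.3 combines these two ideas.

### 1.2 Notations

We write $\|\cdot\|_{\mathbb Q}$ for the $\mathsf L^2(\mathbb Q)$ norm and $\|\cdot\|$ for other Hilbert-space and operator norms. The operator $u\otimes u$ maps $h$ to $\langle u,h\rangle u$, and $\preceq$ is the Loewner order. The $j$-th largest eigenvalue of a compact positive operator $\mathcal C$ is $\mu_j(\mathcal C)$. Sample averages are denoted by $\mathbb E_n$. Constants, including those in $\lesssim$, may depend on the kernel, the two distributions and the constants in the assumptions. They never depend on $n,\lambda,\tau,\alpha$ or $\eta$.

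## 2 Problem Formulation and Preliminaries

### 2.1 Model and integral operators

The data $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d., with $X_i\sim\mathbb P$, $Y_i=f_*(X_i)+\varepsilon_i$ and $\mathbb E[\varepsilon_i\mid X_i]=0$. The density ratio $\rho=d\mathbb Q/d\mathbb P$ is known, and $w=\min\{\rho,\tau\}$. Let $\mathsf H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $k(x,x)\le\kappa^2$, and put $k_x=k(x,\cdot)$. On $\mathsf H$ define
$$
\mathcal L_Q=\mathbb E[\rho(X)\,k_X\otimes k_X],\qquad 
\mathcal L_w=\mathbb E[w(X)\,k_X\otimes k_X],\qquad 
\mathcal L_{w,n}=\mathbb E_n[w(X_i)\,k_{X_i}\otimes k_{X_i}].
$$
The canonical map $J:\mathsf H\to\mathsf L^2(\mathbb Q)$ satisfies $J^*J=\mathcal L_Q$. For a regularization parameter $\lambda>0$, write
$$
\mu_j=\mu_j(\mathcal L_Q),\qquad \mathcal N=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad A=\mathcal L_w+\lambda I,\qquad \widehat A=\mathcal L_{w,n}+\lambda I .
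$$

### 2.2 Importance weighted kernel ridge regression

The IWKRR estimator and its population version are
$$
\hat f=\widehat A^{-1}\mathbb E_n[w(X_i)Y_ik_{X_i}],\qquad f_w=A^{-1}\mathcal L_wf_* .
$$
With $d=f_*-f_w=\lambda A^{-1}f_*$, the influence elements of HX are
$$
U_i=A^{-1}\big\{w(X_i)\varepsilon_ik_{X_i}+w(X_i)d(X_i)k_{X_i}-\mathcal L_wd\big\}.
$$
Let $\mathcal V$ be the covariance operator of $JU_i$. Let $\mathcal V_0$ be that of its noise part $w(X_i)\varepsilon_iJA^{-1}k_{X_i}$.

## 3 Inference Procedure

Draw i.i.d. standard normal variables $g_1,\dots,g_n$ independently of $\mathcal D$, and put $z_i=g_i-\bar g$, so that $\mathbf z\sim N(0,\mathbf I_n-\mathbf 1\mathbf 1^\top/n)$. With residuals $\hat\varepsilon_i=Y_i-\hat f(X_i)$, the bootstrap function of HX is
$$
B=n^{-1/2}\sum_{i=1}^n z_i\,\hat\varepsilon_i\,w(X_i)\,J\widehat A^{-1}k_{X_i}.
$$
For $\alpha\in(0,1)$, let $\hat t$ be a conditional upper $\alpha$-quantile of its norm:
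$$
P(\|B\|_{\mathbb Q}>\hat t\mid\mathcal D)\le\alpha\le P(\|B\|_{\mathbb Q}\ge\hat t\mid\mathcal D).\tag{3.1}
$$
This includes the choice of HX, for which the right-hand inequality is an equality. The confidence ball is
$$
\mathsf{CS}_\alpha=\{f\in\mathsf H:\sqrt n\,\|\hat f-f\|_{\mathbb Q}\le\hat t\}.
$$

## 4 Theoretical Guarantees

### 4.1 Assumptions and compatibility conditions

**Assumption 4.1 (bounded noise).** Almost surely, $|\varepsilon|\le\overline\sigma$ and $\mathbb E[\varepsilon^2\mid X]\ge\underline\sigma^2>0$.

**Assumption 4.2 (source condition).** We have $f_*=\mathcal L_{w_0}^s g_*$ for some $s\in[0,1]$ and $g_*\in\mathsf H$, where $w_0=\min\{\rho,\tau_0\}$ and $\tau_0>0$ is fixed. Moreover, $\tau\ge\tau_0$.

**Assumption 4.3 (spectral tail).** We have $\mu_4>0$, and $\sum_{j>m}\mu_j\lesssim m\,\mu_{m+1}$ uniformly in $m\ge1$.

**Assumption 4.4 (regularized transfer).** We have $0<\lambda\le1$ and $\mathcal L_Q\preceq\mathfrak C_1^2A$ for a constant $\mathfrak C_1\ge1$.

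**Assumption 4.5 (lower bound on the weights).** For a constant $\underline\rho>0$, we have $\tau\ge\underline\rho$ and $\rho\ge\underline\rho$ $\mathbb P$-almost surely.

**Remark 1 (the hypotheses of HX imply ours).** Assumptions 4.1, 4.2 and 4.4 are theirs, together with the restrictions on $\tau$ and $\lambda$ in their Lemma 4.1. Assumption 4.5 is the first half of their Assumption 4.5. We do not need its second half,
$$
A^{-1}\mathcal L_wA^{-1}\succeq\mathfrak C_2^{-2}(\mathcal L_Q+\lambda I)^{-2}\mathcal L_Q .\tag{4.1}
$$
Finally, HX require $\mu_j\asymp j^{-\beta}$ with $\beta>1$, or $\mu_j\asymp\exp(-cj^\zeta)$ with $c,\zeta>0$. In either case $\mu_j\lesssim\mu_l\,(l/j)^q$ for all $j\ge l$, with $q=\beta$ or $q=2$ respectively. Summing over $j\ge l=m+1$ gives Assumption 4.3.

### 4.2 General coverage guarantee

The theorem of HX takes three approximation bounds as hypotheses. In them, $Z\sim N(0,\mathcal V)$, and $Z'\sim N(0,\mathcal V)$ conditionally on $\mathcal D$.

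- *Bias control:*
$$\sqrt n\,\|f_w-f_*\|_{\mathbb Q}\le\Delta_{\rm bias}.\tag{4.2}$$
- *Gaussian approximation:*
$$P\big(\|\sqrt n(\hat f-f_w)-Z\|_{\mathbb Q}>\Delta_G\big)\le\eta.\tag{4.3}$$
- *Bootstrap approximation:* with probability at least $1-\eta$ over the data,
$$P\big(\|B-Z'\|_{\mathbb Q}>\Delta_B\mid\mathcal D\big)\le\eta.\tag{4.4}$$

**Lemma 4.1 (anti-concentration).** *Suppose Assumptions 4.1–4.5 hold. Let $Z\sim N(0,\mathcal C)$ in $\mathsf L^2(\mathbb Q)$, where $\mathcal C\succeq\mathcal V_0$ and $\operatorname{tr}\mathcal C\lesssim\tau\mathcal N$. Then $\|Z\|_{\mathbb Q}$ has a density bounded by $C\sqrt\tau$. The choice $\mathcal C=\mathcal V$ satisfies both conditions.*

**Theorem 4.1 (general coverage guarantee).** *Suppose Assumptions 4.1–4.5 and (4.2)–(4.4) hold. Then, for every $\alpha\in(0,1)$,*
$$
\big|P(f_*\notin\mathsf{CS}_\alpha)-\alpha\big|\le3\eta+C\sqrt\tau\,(\Delta_{\rm bias}+\Delta_G+\Delta_B).
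$$

By Remark 1, this contains Theorem 4.1 of HX.

### 4.3 Finite-sample bounds for coverage probability

The next result does not assume (4.2)–(4.4).

**Theorem 4.2 (explicit coverage guarantee).** *Suppose Assumptions 4.1–4.5 hold and $n\ge2$. Put*
$$
b=\sqrt n\,\lambda^{\min\{s+1/2,\,1\}},\qquad 
\delta=\Big(\frac{\tau^3\mathcal N^2}{n\lambda}\Big)^{1/4}(\log n)^{5/4}.
$$
*Then $\big|P(f_*\notin\mathsf{CS}_\alpha)-\alpha\big|\lesssim\sqrt\tau\,(b+\delta)$ for every $\alpha\in(0,1)$.*

To specialize this bound, call the spectrum *polynomial* if $\mu_j\asymp j^{-\beta}$ with $\beta>5$, and *exponential* if $\mu_j\asymp\exp(-cj^\zeta)$. Put
$$
u_\beta=\frac{2(\beta+1)}{3(\beta+3)},\qquad 
e_\beta=\frac{(\beta-5)(\beta+10)}{6(\beta+3)(2\beta+5)},\qquad 
t_\beta=\frac{\beta-5}{9(\beta+3)(2\beta+5)}.
$$

**Corollary 4.1 (rates).** *Suppose Assumptions 4.1, 4.2 and 4.5 hold with $s\ge1/2$. Then the coverage error is at most a constant times the rate in the table. For bounded $\rho$, the level $\tau$ is a constant no smaller than $\sup\rho$.*

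| Row | Density ratio | Spectrum | $\lambda\asymp$ | $\tau\asymp$ | Rate |
|---|---|---|---|---|---|
| 1 | bounded | polynomial | $n^{-u_\beta}$ | $1$ | $n^{-e_\beta}\log^3n$ |
| 2 | bounded | exponential | $n^{-3/5}$ | $1$ | $n^{-1/10}(\log n)^{\frac32+\frac1{2\zeta}}$ |
| 3 | all moments finite | polynomial | $n^{-u_\beta}$ | $n^{t_\beta}$ | $n^{-e_\beta+3t_\beta/2}\log^3n$ |
| 4 | all moments finite | exponential | $n^{-3/5}$ | $n^{1/150}$ | $n^{-9/100}\log^3n$ |
| 5 | $\mathbb E\rho(X)^\theta<\infty$, $\theta>7$ | exponential | $n^{-\frac{3(\theta-1)}{5\theta-2}}$ | $n^{\frac3{5\theta-2}}(\log n)^{\frac1{\zeta(\theta-1)}}$ | $n^{-\frac{\theta-7}{2(5\theta-2)}}(\log n)^{\frac32+\frac1{2\zeta}+\frac5{4\zeta(\theta-1)}}$ |

These are the rates of Corollaries 4.2–4.4 of HX, whose sub-exponential condition makes all moments of $\rho$ finite.

## 5 Discussion

*Slower spectral decay.* Suppose $\rho$ is bounded, $s\ge1/2$ and $\mu_j\asymp j^{-\beta}$. With $\lambda\asymp n^{-3\beta/(5\beta+2)}$, Theorem 4.2 gives the rate $n^{-(\beta-2)/(10\beta+4)}(\log n)^{5/4}$. The confidence ball is therefore asymptotically valid for every $\beta>2$. HX require $\beta>5$, or $\beta>3$ with sub-Gaussian features.

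*Scope.* Theorem 4.2 bounds the coverage error directly. It does not reprove the individual coupling propositions of HX or the rates of their sub-Gaussian extension, and we do not claim that it is sharp.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 4.1

**Lemma A.1.** *Let $Z\sim N(0,\mathcal C)$ in a separable Hilbert space, and put $\nu_j=\mu_j(\mathcal C)$. If $m\ge4$ and $\nu_m>0$, then $\|Z\|$ has a density bounded by $\nu_m^{-1}\sqrt{\operatorname{tr}(\mathcal C)/m}$.*

*Proof.* The characteristic function of $\|Z\|^2$ is $\varphi(u)=\prod_j(1-2\mathrm iu\nu_j)^{-1/2}$. Bernoulli's inequality and logarithmic differentiation give
$$
|\varphi(u)|\le(1+4\nu_m^2u^2)^{-m/4}\le\frac1{1+m\nu_m^2u^2},\qquad 
|\varphi'(u)|=\Big|\varphi(u)\sum_j\frac{\nu_j}{1-2\mathrm iu\nu_j}\Big|\le\operatorname{tr}(\mathcal C)\,|\varphi(u)|.
$$
In particular $\int|\varphi|\le\pi/(\nu_m\sqrt m)$, so $\|Z\|^2$ has a continuous density $p$. The Fourier transform of $xp(x)$ is $-\mathrm i\varphi'$. Inverting both transforms gives
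$$
p(x)\le\frac1{2\nu_m\sqrt m},\qquad xp(x)\le\frac{\operatorname{tr}\mathcal C}{2\nu_m\sqrt m}.
$$
The density of $\|Z\|$ at $\sqrt x$ is $2\sqrt x\,p(x)$, which is twice the geometric mean of the two left-hand sides. ∎

*Proof of Lemma 4.1.* Introduce the whitened quantities
$$
R=JA^{-1/2},\qquad K=A^{-1/2}\mathcal L_wA^{-1/2},\qquad \xi_i=w(X_i)A^{-1/2}k_{X_i},\qquad \Sigma=\mathbb E[\varepsilon_i^2\,\xi_i\otimes\xi_i],
$$
so that $\mathcal V_0=R\Sigma R^*$. We have $\mathcal L_w\preceq\mathcal L_Q\preceq\mathfrak C_1^2A$, and hence $A^{-1}\preceq(1+\mathfrak C_1^2)(\mathcal L_Q+\lambda I)^{-1}$. Therefore
$$
K\preceq R^*R\preceq\mathfrak C_1^2I,\qquad \operatorname{tr}K\le\operatorname{tr}(R^*R)=\operatorname{tr}(A^{-1}\mathcal L_Q)\lesssim\mathcal N.\tag{A.1}
$$
Since $\underline\rho\,w\le w^2\le\tau w$, we also have
$$
\mathbb E[\xi_i\otimes\xi_i]\preceq\tau K,\qquad \underline\sigma^2\underline\rho\,K\preceq\Sigma\preceq\overline\sigma^2\tau K.\tag{A.2}
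$$

*Step 1: the operator $\mathcal V$ satisfies the two conditions.* We have $JU_i=\varepsilon_iR\xi_i+R\{d(X_i)\xi_i-\mathbb E[d(X_i)\xi_i]\}$. The two summands are uncorrelated because $\mathbb E[\varepsilon_i\mid X_i]=0$, so $\mathcal V\succeq\mathcal V_0$. Also $|d(x)|\le\kappa\|f_*\|$. By (A.1) and (A.2), $\operatorname{tr}\mathcal V\lesssim\mathbb E\|\xi_i\|^2\lesssim\tau\mathcal N$.

*Step 2: the choice of $m$.* Let $m$ be the smallest integer $m\ge4$ with $\mu_{m+1}<2\mathfrak C_1^2\lambda$. By Assumption 4.3,
$$
\mathcal N\le m+\lambda^{-1}\sum_{j>m}\mu_j\lesssim m.\tag{A.3}
$$
Thus $\operatorname{tr}(\mathcal C)/m\lesssim\tau$. By Lemma A.1, it remains to prove $\mu_m(\mathcal C)\gtrsim1$.

*Step 3: the $m$-th eigenvalue.* Put $\omega=\mu_m(\mathcal L_w)$. From $\mathcal C\succeq R\Sigma R^*$, (A.2) and (A.1),
$$
\mu_m(\mathcal C)\gtrsim\mu_m(RKR^*)=\mu_m(K^{1/2}R^*RK^{1/2})\ge\mu_m(K^2)=\Big(\frac{\omega}{\omega+\lambda}\Big)^2 .
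$$
If $m>4$, then $2\mathfrak C_1^2\lambda\le\mu_m\le\mathfrak C_1^2(\omega+\lambda)$, by the minimality of $m$ and the min–max principle. Hence $\omega\ge\lambda$.

If $m=4$, then $\omega\ge\mu_4(\mathcal L_{w_0})$ and $\lambda\le1$. The constant $\mu_4(\mathcal L_{w_0})$ is positive: $w_0$ and $\rho$ have the same zeros, so $\mathcal L_{w_0}$ and $\mathcal L_Q$ have the same null space and the same rank.

In both cases $\mu_m(\mathcal C)\gtrsim1$. ∎

If (4.1) is assumed, as in HX, the case $m=4$ also follows from $\mu_4(RKR^*)\ge\mathfrak C_2^{-2}\mu_4^2/(1+\mu_4)^2$. The constant then involves $\mathfrak C_2$ and $\mu_4$, as theirs does, in place of $\mu_4(\mathcal L_{w_0})$.

### A.2 Proof of Theorem 4.1

Put $\Lambda=\sqrt n\,\|\hat f-f_*\|_{\mathbb Q}$, so that $f_*\notin\mathsf{CS}_\alpha$ exactly when $\Lambda>\hat t$.

**Lemma A.2.** *Let $\|Z\|_{\mathbb Q}$ have a density bounded by $a$, and let $Z'$ have the law of $Z$ conditionally on $\mathcal D$. Suppose that $P(|\Lambda-\|Z\|_{\mathbb Q}|>\Delta_1)\le\eta$, and that $P(\|B-Z'\|_{\mathbb Q}>\Delta_2\mid\mathcal D)\le\eta$ on a data event of probability at least $1-\eta$. Then*
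$$|P(\Lambda>\hat t)-\alpha|\le3\eta+a(\Delta_1+\Delta_2).$$

*Proof.* The function $F(t)=P(\|Z\|_{\mathbb Q}>t)$ is nonincreasing and $a$-Lipschitz, and $U=F(\|Z\|_{\mathbb Q})$ is uniform on $(0,1)$. On the data event, (3.1) gives
$$
F(\hat t+\Delta_2)-\eta\le\alpha\le F(\hat t-\Delta_2)+\eta,
$$
so $|F(\hat t)-\alpha|\le\eta+a\Delta_2$. Put $e=\eta+a(\Delta_1+\Delta_2)$. Outside an event of probability at most $2\eta$, the inequality $\Lambda>\hat t$ therefore implies $U\le\alpha+e$, and $\Lambda\le\hat t$ implies $U\ge\alpha-e$. Taking probabilities proves both bounds. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 with $\Delta_1=\Delta_{\rm bias}+\Delta_G$ and $\Delta_2=\Delta_B$. Lemma 4.1 gives $a=C\sqrt\tau$. ∎

### A.3 Proof of Theorem 4.2

We keep the notation of Appendix A.1. The following two lemmas are proved in Appendix B.

**Lemma A.3 (Gaussian completion).** *Let $W_1,\dots,W_n$ be independent standard Brownian motions, and let $T_j$ be a finite stopping time of $W_j$. Fix vectors $v_1,\dots,v_n$ in a separable Hilbert space and a positive trace-class operator $\mathcal C$. Put $\Gamma=\sum_jT_j\,v_j\otimes v_j$. On an extension of the probability space there is $Z\sim N(0,\mathcal C)$ such that, on the event $\{\Gamma\preceq\mathcal C\}$,*
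$$
Z-\sum_jW_j(T_j)v_j\sim N(0,\mathcal C-\Gamma)\quad\text{conditionally on }W_1,\dots,W_n .
$$

**Lemma A.4.** *Let $y_i=w(X_i)^{1/2}A^{-1/2}k_{X_i}$ and $L=\kappa^2\tau/\lambda$. Suppose the pairs $(X_i,h_i)$ are i.i.d. with $0\le h_i\le1$, and that $n\ge2$ and $L\log n\le n$. Then, with probability at least $1-14n^{-2}\operatorname{tr}K$,*
$$
\big\|(\mathbb E_n-\mathbb E)[h_i\,y_i\otimes y_i]\big\|\le3\sqrt{L\log n/n}.
$$

We also need a tail bound. For a nonzero centered Gaussian element $G$, the ratio $\|G\|^2/\mathbb E\|G\|^2$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb E\exp\{\|G\|^2/(4\mathbb E\|G\|^2)\}\le\sqrt2$, and so
$$
P\big(\|G\|^2>4\log n\cdot\mathbb E\|G\|^2\big)\le\sqrt2/n.\tag{A.4}
$$

*Proof of Theorem 4.2.* Put
$$
r=\Big(\frac{\tau\log^3n}{n\lambda}\Big)^{1/2},\qquad\text{so that}\qquad\delta^2=\tau\mathcal Nr\log n .
$$
Each of $\tau$, $\mathcal N$ and $\log n$ is bounded below by a positive constant. We may therefore assume that $b\le1$ and that $\delta$ is below a small constant, since otherwise the claim is trivial. Then $r\lesssim\delta^2$ is small, $L\log n\le n$, and $\operatorname{tr}K\lesssim\mathcal N\lesssim n$.

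*Step 1: exact linear formulas.* Define
$$
M=A^{-1/2}\widehat AA^{-1/2},\qquad v_i=n^{-1/2}RM^{-1}\xi_i,\qquad S=n^{-1/2}\sum_i\varepsilon_i\xi_i,\qquad \psi=\sqrt n\,\lambda A^{-1/2}f_* .
$$
The definitions of $\hat f$ and $B$ give
$$
\sqrt n(\hat f-f_*)=A^{-1/2}M^{-1}(S-\psi),\qquad 
\Lambda=\Big\|\sum_i\varepsilon_iv_i-RM^{-1}\psi\Big\|_{\mathbb Q},\qquad 
B=\sum_iz_i\hat\varepsilon_iv_i.\tag{A.5}
$$
Since $A\succeq\mathcal L_{w_0}+\lambda I$, Assumption 4.2 yields
$$
\|\psi\|\le\sqrt n\,\lambda\,\|g_*\|\sup_{0\le x\le\kappa^2}x^s(x+\lambda)^{-1/2}\lesssim b .
$$

*Step 2: embedding the noise.* We use Skorokhod's embedding (Kallenberg, 2002, Chapter 14) in the following form. Every centered law on $[-\overline\sigma,\overline\sigma]$ is the law of $W(T)$, where $W$ is a standard Brownian motion and $T$ is its first hitting time of the endpoints of an independent random interval. This interval contains $0$, lies in $[-\overline\sigma,\overline\sigma]$, and has a distribution depending measurably on the given law. Moreover, $\mathbb ET=\mathbb EW(T)^2$.

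Apply this to the law of $\varepsilon_i$ given $X_i$, independently over $i$. Without changing the law of the data, we may assume that
$$
\varepsilon_i=W_i(T_i),\qquad \mathbb E[T_i\mid X_i]=\mathbb E[\varepsilon_i^2\mid X_i],
$$
with the $W_i$ independent of the covariates and the intervals. The process $e^{t/(2\overline\sigma^2)}\cos(W_i(t)/\overline\sigma)$ is a martingale, and its cosine factor exceeds $1/2$ up to time $T_i$. Optional stopping and monotone convergence give $\mathbb E[e^{T_i/(2\overline\sigma^2)}\mid X_i]\le2$. With $\ell=4\overline\sigma^2\log n$, it follows that
$$
P\big(\max_iT_i>\ell\big)\le2/n,\qquad \mathbb E[(T_i-\ell)_+\mid X_i]\le4\overline\sigma^2/n^2.\tag{A.6}
$$

*Step 3: a common covariance.* Note that $M-I=(\mathbb E_n-\mathbb E)[y_i\otimes y_i]$ and $\xi_i\otimes\xi_i=w(X_i)\,y_i\otimes y_i$. Apply Lemma A.4 with each of
$$
h_i=1,\qquad h_i=\frac{\varepsilon_i^2\,w(X_i)}{\overline\sigma^2\tau},\qquad h_i=\frac{\min\{T_i,\ell\}\,w(X_i)}{\ell\tau}.
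$$
By (A.6) and (A.2), removing the truncation at $\ell$ costs probability $2/n$ and changes the mean of $T_i\,\xi_i\otimes\xi_i$ by $O(\tau/n^2)=O(\tau r)$ in norm. Markov's inequality also gives
$$
P(\|S\|^2>n\lambda r)\le\frac{\operatorname{tr}\Sigma}{n\lambda r}\lesssim\frac{\mathcal Nr}{\log^3n}\lesssim\delta^2 .
$$
Thus, outside an event of probability $O(n^{-1}+\delta^2)$,
$$
\|M-I\|\lesssim r,\qquad \|\mathbb E_n[\varepsilon_i^2\,\xi_i\otimes\xi_i]-\Sigma\|\lesssim\tau r,\qquad \|S\|^2\le n\lambda r,\tag{A.7}
$$
$$
\|\mathbb E_n[T_i\,\xi_i\otimes\xi_i]-\Sigma\|\lesssim\tau r.\tag{A.8}
$$
Under (A.7), $\|M^{-1}\|\le2$ and $\|M^{-1}-I\|\lesssim r$. Since $\|\Sigma\|\lesssim\tau$, each of the two empirical operators remains within $C_0\tau r$ of $\Sigma$ after multiplication by $M^{-1}$ on both sides, for a constant $C_0$. Define the deterministic operator
$$
\mathcal C=R(\Sigma+C_0\tau rI)R^* .
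$$
For $a_i=\varepsilon_i^2$ under (A.7), and for $a_i=T_i$ under (A.7) and (A.8), we obtain
$$
0\preceq\mathcal C-\sum_ia_i\,v_i\otimes v_i\preceq2C_0\tau r\,RR^*.\tag{A.9}
$$
By (A.1), the right-hand side has trace $O(\tau\mathcal Nr)$. Moreover, $\mathcal C$ satisfies the conditions of Lemma 4.1.

*Step 4: the estimator.* Condition on the covariates and the intervals, which fixes the $v_i$, and apply Lemma A.3. The resulting $Z$ is $N(0,\mathcal C)$ unconditionally as well. Under (A.7) and (A.8), the difference $Z-\sum_i\varepsilon_iv_i$ is conditionally centered Gaussian, with second moment $O(\tau\mathcal Nr)$ by (A.9). By (A.4) and (A.5),
$$
\big|\Lambda-\|Z\|_{\mathbb Q}\big|\lesssim b+\delta
$$
outside an event of probability $O(n^{-1}+\delta^2)$.

*Step 5: the bootstrap.* Condition on data satisfying (A.7). Draw $G'\sim N(0,\mathcal C-\sum_i\varepsilon_i^2v_i\otimes v_i)$ independently of the $g_i$, and put $Z'=\sum_ig_i\varepsilon_iv_i+G'$. Then $Z'\sim N(0,\mathcal C)$. For other data, draw $Z'$ independently from this law. Under (A.7), the difference
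$$
B-Z'=\sum_iz_i(\hat\varepsilon_i-\varepsilon_i)v_i-\bar g\,RM^{-1}S-G'
$$
is centered Gaussian. By (A.5) and (A.7),
$$
\max_i|\hat\varepsilon_i-\varepsilon_i|^2\le\kappa^2\|\hat f-f_*\|^2\lesssim\frac{\|S\|^2+b^2}{n\lambda}\lesssim r.
$$
Since $\mathbb E_n[\xi_i\otimes\xi_i]\preceq\tau M$, we also have $\sum_i\|v_i\|_{\mathbb Q}^2\le\tau\operatorname{tr}(RM^{-1}R^*)\lesssim\tau\mathcal N$. Using $\operatorname{Cov}(\mathbf z)\preceq\mathbf I_n$ and (A.9), we get
$$
\mathbb E\big[\|B-Z'\|_{\mathbb Q}^2\mid\mathcal D\big]\lesssim r\,\tau\mathcal N+\|S\|^2/n+\tau\mathcal Nr\lesssim\tau\mathcal Nr .
$$
By (A.4), $\|B-Z'\|_{\mathbb Q}\lesssim\delta$ with conditional probability at least $1-\sqrt2/n$.

Lemmas A.2 and 4.1 now bound the coverage error by a multiple of $n^{-1}+\delta^2+\sqrt\tau(b+\delta)$. The first two terms are $O(\sqrt\tau\,\delta)$. ∎

### A.4 Proof of Corollary 4.1

We may take $n$ large. Assumption 4.3 holds by Remark 1. In rows 1 and 2 we have $w=\rho$, so Assumption 4.4 is immediate. In general,
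$$
\|\mathcal L_Q-\mathcal L_w\|\le\kappa^2\,\mathbb E(\rho(X)-\tau)_+\le\kappa^2\tau^{1-\theta}\,\mathbb E\rho(X)^\theta ,
$$
so Assumption 4.4 holds whenever $\tau^{\theta-1}\lambda\gtrsim1$. This is true in row 5, and in rows 3 and 4 for a sufficiently large fixed $\theta$.

By (A.3) and the choice of $m$, we have $\mathcal N\lesssim\lambda^{-1/\beta}$ for polynomial spectra and $\mathcal N\lesssim(\log n)^{1/\zeta}$ for exponential spectra. It remains to evaluate the bound of Theorem 4.2, with $b=\sqrt n\,\lambda$.

*Row 1.* Here
$$
b\asymp n^{-\frac{\beta-5}{6(\beta+3)}},\qquad \delta\lesssim n^{-\frac{\beta^2+3\beta-4}{12\beta(\beta+3)}}(\log n)^{5/4}.
$$
Both decay exponents are at least $e_\beta$, because $\beta+10\le2\beta+5$ and
$$
(\beta^2+3\beta-4)(2\beta+5)-2\beta(\beta-5)(\beta+10)=\beta^2+107\beta-20>0 .
$$

*Row 2.* Here $b\asymp n^{-1/10}$ and $\delta\lesssim n^{-1/10}(\log n)^{5/4+1/(2\zeta)}$.

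*Rows 3 and 4.* Taking $\tau\asymp n^t$ multiplies the bounds for rows 1 and 2 by $O(n^{5t/4})$. The table allows a factor $n^{3t/2}$, and the spare power absorbs the logarithms.

*Row 5.* In both $\sqrt\tau\,b$ and $\sqrt\tau\,\delta$, the exponent of $n$ is $-(\theta-7)/\{2(5\theta-2)\}$. The exponent of $\log n$ is at most $\frac54+\frac1{2\zeta}+\frac5{4\zeta(\theta-1)}$. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma A.3

Discard the indices with $v_j=0$. Starting from $\Gamma_0=0$, define recursively
$$
\bar T_j=\max\{t\ge0:\Gamma_{j-1}+t\,v_j\otimes v_j\preceq\mathcal C\},\qquad 
T_j'=\min\{T_j,\bar T_j\},\qquad 
\Gamma_j=\Gamma_{j-1}+T_j'\,v_j\otimes v_j .
$$
Then $\Gamma_n\preceq\mathcal C$ always. On $\{\Gamma\preceq\mathcal C\}$, induction gives $T_j'=T_j$ for every $j$. Given the Brownian motions, draw $G\sim N(0,\mathcal C-\Gamma_n)$, and put $Z=\sum_jW_j(T_j')v_j+G$. It remains to identify the law of $Z$.

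The time $\bar T_j$ is determined by $W_1,\dots,W_{j-1}$ and is at most $\|\mathcal C\|/\|v_j\|^2$. Conditionally on those paths, $T_j'$ is therefore a bounded stopping time of $W_j$. For any vector $u$, optional stopping shows that the bounded variable
$$
E_j=\exp\Big\{\mathrm i\langle u,v_j\rangle W_j(T_j')+\tfrac12\langle u,v_j\rangle^2T_j'\Big\}
$$
has conditional mean one. Integrating out $G$, and then $W_n,\dots,W_1$ in turn, gives
$$
\mathbb Ee^{\mathrm i\langle u,Z\rangle}=e^{-\langle u,\mathcal Cu\rangle/2}\;\mathbb E\prod_jE_j=e^{-\langle u,\mathcal Cu\rangle/2}.
$$
Hence $Z\sim N(0,\mathcal C)$. ∎

### B.2 Proof of Lemma A.4

We use the operator Bernstein inequality of Minsker (2017, Theorem 3.1 and Section 3.2), with the dimension factor given by inequality (3.9) of the arXiv version. Let $\Xi_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|\Xi_i\|\le L$ and $\|\sum_i\mathbb E\Xi_i^2\|\le v$. Then, for $t>0$ with $t^2\ge v+Lt/3$,
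$$
P\Big(\Big\|\sum_i\Xi_i\Big\|>t\Big)\le\frac{14}{v}\operatorname{tr}\Big(\sum_i\mathbb E\Xi_i^2\Big)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
$$
Take $\Xi_i=h_i\,y_i\otimes y_i-\mathbb E[h_i\,y_i\otimes y_i]$. Since $\|y_i\|^2\le L$ and $\mathbb E[y_i\otimes y_i]=K\preceq I$, we have $\|\Xi_i\|\le L$ and $\mathbb E\Xi_i^2\preceq LK$. Choose $v=nL$ and $t=3\sqrt{nL\log n}$. Then $Lt/3\le v$ and $t^2\ge2v$, and the displayed probability is at most $14n^{-2}\operatorname{tr}K$. ∎
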